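\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\fl}{fl}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Os}{O^{*}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Matrix Multiplication and LU Factorization with Correctly Rounded
Inner Products in Randomized Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdelfattah, Dongarra, Fasi, Mikaitis, and Tisseur have identified two obstacles
to replacing floating-point matrix multiplication by integer arithmetic: the cost
grows with the spread of the exponents, and IEEE 754 special values are lost.
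We show that, asymptotically, both can be overcome even if every inner product
must be evaluated exactly and rounded only once.
For $n\times n$ matrices with arbitrary scaling, cancellation, and special values,
we compute the correctly rounded product in time $O(n^{2.968})$.
We also carry out Gaussian elimination with partial pivoting and correctly rounded
inner products in time $O(n^{2.9965})$.
The algorithms are randomized and may err with a prescribed probability $\eta$.
The bounds hold on a word RAM and omit a factor polynomial in the precision, the
\emph{number of exponent bits}, and $\log(n/\eta)$.
The main idea is to find the leading bits of a sum that has suffered cancellation
from a few modular fingerprints.
We evaluate these with the recent integer algorithms of Alman and Vassilevska
Williams and of Bringmann and Gorbachev.
The running times are of theoretical interest only, but the treatment of special
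values needs just three additional products of matrices with entries in
$\{-1,0,1\}$.
\end{abstract}

\section{Introduction}

Current accelerators multiply matrices of small integers much faster than matrices
of binary64 numbers, and there is great interest in using the first operation to
emulate the second.
The standard tool is the Ozaki scheme~\cite{ooor12}.
Its integer version~\cite{ooy24} writes each row of $A$ and each column of $B$ in
fixed point, cuts the result into short slices, and multiplies the slices exactly.
A later variant uses residues in place of slices~\cite{oui25}.

Abdelfattah et al.~\cite{adfmt25} ask whether such a scheme can stand in for
floating-point arithmetic, in particular in the LU factorization of the HPL
benchmark.
They give two reasons for doubt.
The number of slices must grow with the spread of the exponents in a row of $A$ or
a column of $B$, and infinities, NaNs, and signed zeros are not reproduced.
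Later methods choose the number of slices from the
data~\cite{bcg26},~\cite{cama26},~\cite{sabb25}.
The implementations in~\cite{bcg26},~\cite{sabb25} revert to conventional
floating-point multiplication when the input is too demanding.

A natural specification for an emulator is that each inner product be evaluated
exactly and then rounded once.
With round-to-nearest, no floating-point code can then return a more accurate
product, and the output does not depend on blocking or on the order of summation.
The benefits of accurate inner products in Gaussian elimination were analyzed by
Wilkinson~\cite[Chap.~4]{wilk65}.
Exact inner products are the basis of the arithmetic of Kulisch and
Miranker~\cite{kumi86} and of reproducible LU factorizations~\cite{igdq19}.

The Ozaki scheme meets this specification if no bits are
discarded~\cite{mch26},~\cite{mooi20}.
With $w$ exponent bits, however, the fixed-point numbers can be about $2^w$ bits
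long.
Up to factors polynomial in the length of a floating-point number, the best
worst-case bound that we have found in the literature is therefore
\begin{equation}\label{eq:old}
  \min\{n^3,\;2^w n^{\omega+o(1)}\},
\end{equation}
where $\omega$ is the exponent of matrix multiplication.
Splitting the matrices into well scaled blocks~\cite{joha19} helps on many inputs,
but not in the worst case.
Fast floating-point algorithms satisfy only normwise error bounds~\cite{ddh07}, and
Miller~\cite{mill75} showed that a polynomial algorithm needs $n^3$ multiplications
to satisfy even the usual componentwise bound.

Until recently, \eqref{eq:old} seemed hard to improve, because an accurate product
of badly scaled matrices contains a min-plus product~\cite{yuva76};
see~\cite{gny25} for a similar obstacle to accurate inversion.
Alman and Vassilevska Williams~\cite{avw26} have now computed min-plus products in
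truly subcubic time.
This does not settle our problem.
A min-plus product identifies the largest term of each inner product, whereas
cancellation can leave a result that is determined by terms of any size.

We prove three things, for every input and with a cost that is polynomial in $w$.
\begin{itemize}
\item The correctly rounded product can be computed in time $O(n^{2.968})$
(Theorem~\ref{thm:product}).
If one factor is well scaled, the exponent drops to $(3+\omega)/2$ and only
ordinary integer matrix products are needed (Theorem~\ref{thm:onesided}).

\item After subcubic preprocessing, a single correctly rounded entry of $C+AB$ can
be computed in time \emph{sublinear} in $n$.
The entry of $C$ need not be known in advance, and $A$ and $B$ may be supplied one
column and one row at a time (Theorem~\ref{thm:online}).
As a consequence, Gaussian elimination with partial pivoting and correctly rounded
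inner products can be reproduced bit for bit in time $O(n^{2.9965})$
(Theorem~\ref{thm:lu}).

\item All of this holds in the presence of special values, which can be handled by
three additional integer products (Proposition~\ref{prop:special}).
This addresses the question that closes~\cite{adfmt25}, for inner products that are
rounded once.
\end{itemize}
These running times omit a factor polynomial in the precision, in $w$, and in
$\log(n/\eta)$, where $\eta$ is the probability that the output is wrong.
The algorithms are described in section~\ref{sec:scheme} and analyzed in
section~\ref{sec:analysis}, and LU factorization is treated in
section~\ref{sec:lu}.
The constants in the general bounds are far too large for practical use, and we
report no numerical experiments.

\section{Floating-point and integer arithmetic}\label{sec:arith}

Let $\F$ be a binary floating-point format with precision $p\ge2$, exponent limits
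$e_{\min}<0<e_{\max}$, subnormal numbers, signed zeros, infinities, and
NaNs~\cite{ieee19}.
Let $w$ be an integer such that $p,|e_{\min}|,e_{\max}\le 2^w$; for binary64 we can
take $w=10$.
We write each finite $x\in\F$ as
\begin{equation}\label{eq:rep}
  x=m(x)\,2^{e(x)},\qquad m(x),e(x)\in\Z,\qquad
  |m(x)|<2^p,\qquad |e(x)|<2^{w+1}.
\end{equation}
The function $\fl$ rounds to $\F$ in any of the IEEE 754 rounding directions, and
$u=2^{-p}$.
We write $[\mathcal E]$ for the number that is $1$ if $\mathcal E$ holds and $0$
otherwise.

\paragraph{Correctly rounded inner products.}
Our basic operation takes $a,b\in\F^k$ and $c,y\in\F$ and returns
\begin{equation}\label{eq:fused}
  \fl\biggl(\frac{c+\sum_{l=1}^{k}a_lb_l}{y}\biggr),
\end{equation}
with no intermediate rounding, overflow, or underflow.
Taking $y=1$ gives the entries of the correctly rounded matrix $C+AB$.

For special values in the numerator we extend the rules of the fused
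multiply--add.
The numerator is NaN if an operand is NaN, if a product has the form
$0\times\infty$, or if there are infinite terms of both signs.
Otherwise it is infinite, with the sign of the infinite terms, if there are any.
A numerator that is exactly zero takes the sign of its terms if they are all zeros
of the same sign.
Any other exact zero is $+0$, or $-0$ when rounding toward $-\infty$.
If the numerator or $y$ is zero, infinite, or NaN, the quotient follows the IEEE
rules for division.

\paragraph{Cost.}
Let $S\ge2$ bound all matrix dimensions and the number of results requested, and
let $\eta\in(0,1)$ be the allowed probability of error.
For $n\times n$ problems we take $S=O(n^2)$.
We count operations on a word RAM with words of $O(\log S)$ bits, and we set
\[
  \ell=p+w+\lceil\log_2(S/\eta)\rceil .
\]
The notation $\Os(T)$ means at most $T\ell^{O(1)}$, where the implied constants are
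absolute.

\paragraph{Integer matrix products.}
We use two results from recent preprints.
The first gives access to single entries of a thin product in less time than it
takes to write the product down.

\begin{theorem}[{Alman and Vassilevska Williams \cite[Thm.~3]{avw26}}]
\label{thm:avw}
Let $N\ge D^{18}$, and let $X\in\Z^{N\times D}$ and $Y\in\Z^{D\times N}$ have
entries of magnitude $N^{O(1)}$.
After deterministic preprocessing in time $O(N^2/D^{0.063})$, any entry of $XY$ can
be computed deterministically in time $O(D^{0.437})$.
\end{theorem}

The second is needed only for Theorem~\ref{thm:product}.

\begin{theorem}[{Bringmann and Gorbachev \cite[Thm.~1.1]{brgo26}}]\label{thm:bg}
Let $X$, $Y$, and $Z$ be $N\times N\times D$ arrays of integers that fit in a word,
with $D\le N^{1/15}$.
The $N^3$ sums $\sum_{s=1}^{D}X_{ijs}Y_{igs}Z_{jgs}$, for $1\le i,j,g\le N$, can be
computed in time $N^{3+o(1)}$.
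\end{theorem}

\section{Correct rounding with integer arithmetic}\label{sec:scheme}

We describe the method for one inner product, assuming at first that the operands
are finite and that $y\ne0$.
By~\eqref{eq:rep}, the numerator in~\eqref{eq:fused} has the form
\begin{equation}\label{eq:V}
  V=\sum_l \mu_l\,2^{E_l},\qquad \mu_l,E_l\in\Z,\qquad
  \sum_l|\mu_l|\le M,\qquad |E_l|\le\Lambda .
\end{equation}
We take $\Lambda=2^{\ell+3}$, and we let $M$ be the smallest power of two that is at
least $(k+2)2^{2p+1}$.
These values leave room for one further term, which is used in the final rounding.

\paragraph{Locating the result.}
The number $V$ can have exponentially many bits in $w$, so we do not form it.
For $\theta\in\Z$, we define the \emph{head} of the sum at $\theta$ to be the
integer
\begin{equation}\label{eq:head}
  H(\theta)=\sum_{l\,:\,E_l\ge\theta}\mu_l\,2^{E_l-\theta}.
\end{equation}
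Let $K=2^{p+6}M$, and call a head \emph{small} if $|H(\theta)|\le K$.

As an example, take
\begin{equation}\label{eq:example}
  a=\begin{bmatrix}2^{50}&2^{90}&2^{9}&5&2^{-20}\end{bmatrix},\qquad
  b=\begin{bmatrix}2^{50}&-2^{9}&-2^{90}&2^{10}&2^{-20}\end{bmatrix},
\end{equation}
with $c=0$, so that $V=2^{100}-2^{99}-2^{99}+5\cdot2^{10}+2^{-40}$.
The head is $1$ at $\theta=100$ and $0$ for $11\le\theta\le99$.
It equals $5\cdot 2^{10-\theta}$ for $-39\le\theta\le10$.
The heads thus remain small across the whole region in which terms cancel, and they
grow once $\theta$ has passed the leading bit of $V$.
This suggests a bisection.

\begin{algorithm}[approximation of $V$]\label{alg:approx}\leavevmode
\begin{enumerate}
\item Set $\theta_-=-\Lambda-\log_2K-1$ and $\theta_+=\Lambda+1$.
If $H(\theta_-)$ is small, return $0$.
\item While $\theta_+-\theta_->1$, let $\theta=\lfloor(\theta_-+\theta_+)/2\rfloor$.
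Set $\theta_+=\theta$ if $H(\theta)$ is small, and $\theta_-=\theta$ otherwise.
\item Return $\wt V=2^{\theta_+}H(\theta_+)$.
\end{enumerate}
\end{algorithm}

The algorithm needs the value of a head only when it is small.
We therefore compute all heads modulo a random prime $P$ with $O(\ell)$ bits.
We declare a head small if its residue in $(-P/2,P/2)$ has magnitude at most $K$,
and in that case we use the residue as its value.

\paragraph{Rounding.}
An approximation of $V$ does not determine the rounded result.
In~\eqref{eq:example}, for instance, rounding toward $+\infty$ depends on the term
$2^{-40}$.
A second call resolves this.
Let $\mathcal G$ be the set of nonzero binary numbers with at most $p+1$ significant
bits and unrestricted exponent.

\begin{algorithm}[evaluation of~\eqref{eq:fused}]\label{alg:round}\leavevmode
\begin{enumerate}
\item Compute $\wt V$ by Algorithm~\ref{alg:approx}.
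If $\wt V=0$, return a zero.
\item Let $g$ be an element of $\mathcal G$ nearest to $\wt V/y$, and let
$g^-<g<g^+$ be its neighbors in $\mathcal G$.
\item Apply Algorithm~\ref{alg:approx} to $V-gy$, and deduce the sign of $V/y-g$.
\item Return $\fl((g^-+g)/2)$, $\fl(g)$, or $\fl((g+g^+)/2)$ according to whether
this sign is negative, zero, or positive.
\end{enumerate}
\end{algorithm}

\paragraph{Special values.}
A NaN in a row of $A$ or a column of $B$ is found by scanning the input.
For any other $x\in\F$, let $s(x)\in\{-1,0,1\}$ be its sign, with $s(\pm0)=0$.
Let $\sigma(x)=\pm1$ be given by its sign bit, and let
$\iota(x)=[x\text{ is infinite}]$.
Define
\begin{equation}\label{eq:special}
  \nu=\sum_{l}\bigl(\iota(a_l)+\iota(b_l)\bigr),\qquad
  J=\sum_l s(a_l)s(b_l)\bigl(\iota(a_l)+\iota(b_l)\bigr),\qquad
  \Sigma=\sum_l\sigma(a_l)\sigma(b_l).
\end{equation}

\begin{proposition}\label{prop:special}
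Suppose that $a,b\in\F^k$ contain no NaN.
If $\nu>0$, then $\sum_la_lb_l$ is $+\infty$ when $J=\nu$, is $-\infty$ when
$J=-\nu$, and is NaN otherwise.
If all operands are finite and $c+\sum_la_lb_l=0$, then all terms are zeros of the
same sign if and only if $\Sigma=k\sigma(c)$.
\end{proposition}

\begin{proof}
We have $J=\nu$ exactly when $s(a_l)s(b_l)=1$ for every $l$ with an infinite
operand, that is, when all these products are $+\infty$.
The case $J=-\nu$ is symmetric.
In the remaining case there is a product $0\times\infty$, or there are infinite
products of both signs.
Finally, $\Sigma=k\sigma(c)$ says that all terms have the same sign bit, and finite
terms with the same sign bit sum to zero only if each is zero.
\end{proof}

For a matrix product, $\nu$ is the sum of a count for the row and a count for the
column.
All values of $J$ and $\Sigma$ come from three products of matrices with entries in
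$\{-1,0,1\}$, which any INT8 unit can compute.
Special values of $c$ and $y$ then require only scalar operations and the sign
of~$V$.
When computing heads, we replace infinities and NaNs by zero.

\section{Analysis}\label{sec:analysis}

The algorithms of section~\ref{sec:scheme} reduce correct rounding to the evaluation
of a few heads modulo $P$.
We first justify this reduction, and then show how to evaluate a head without
visiting all its terms.
Several of the tools are known.
\begin{itemize}
\item Testing a very long integer for zero by means of a random modulus goes back at
least to Sch\"onhage~\cite{scho79}.
\item Comparisons of sums are reduced to equalities of their leading bits by
Vassilevska Williams and Williams~\cite{vww13}.
Counting versions of such reductions are studied by Chan, Vassilevska Williams, and
Xu~\cite{cvx23}.
\item Hashing weights modulo a small prime to obtain a thin matrix product is how
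exact triangles are found in~\cite{avw26}.
\item The division of sorted columns into groups in section~\ref{sec:onesided}
follows Matou\v{s}ek~\cite{mato91}.
\end{itemize}
What we add is the bisection on heads, which turns these tools into an algorithm for
signed sums with arbitrary cancellation, and the on-demand form of that algorithm,
which is needed for elimination.

\subsection{Correctness of the rounding}

We assume for now that all tests on heads are answered correctly.

\begin{lemma}\label{lem:approx}
Algorithm~\ref{alg:approx} examines $O(\ell)$ heads.
It returns $0$ if $V=0$, and otherwise it returns $\wt V\neq0$ with
$|V-\wt V|\le2^{-p-5}|\wt V|$.
\end{lemma}

\begin{proof}
For the initial $\theta_-$ we have $H(\theta_-)=2K\cdot2^{\Lambda}V$, and
$2^\Lambda V$ is an integer.
This head is therefore small if and only if $V=0$.
For the initial $\theta_+$ we have $H(\theta_+)=0$.

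If $V\ne0$, the loop preserves the property that $H(\theta_+)$ is small and
$H(\theta_-)$ is not; no monotonicity is required.
After $O(\ell)$ steps it ends with $\theta_+=\theta$ and $\theta_-=\theta-1$ for some
$\theta$.
Since
\[
  H(\theta-1)=2H(\theta)+\sum_{l\,:\,E_l=\theta-1}\mu_l ,
\]
we have $|H(\theta)|>(K-M)/2\ge K/4$.
The terms missing from $\wt V$ have $E_l\le\theta-1$, so
\[
  |V-\wt V|\le M2^{\theta-1}\le\frac{2M}{K}\,|\wt V|=2^{-p-5}|\wt V|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
If $V\ne0$, Algorithm~\ref{alg:round} returns $\fl(V/y)$.
Its final rounding raises the same overflow, underflow, and inexact flags as the
rounding of $V/y$.
\end{lemma}

\begin{proof}
Let $z=V/y$ and $\wt z=\wt V/y$.
Each neighbor of $g$ is at distance at least $2^{-p-1}|g|$ from $g$, and
$|\wt z|\le2|g|$.
As $g$ is nearest to $\wt z$, the point $\wt z$ lies between $g^-$ and $g^+$ and
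\[
  |\wt z-g^\pm|\ge\tfrac12|g-g^\pm|\ge2^{-p-3}|\wt z|>|z-\wt z|,
\]
where the last inequality is from Lemma~\ref{lem:approx}.
Hence $g^-<z<g^+$.

The number $gy$ is within a factor 2 of $V$, and
$2^{-2^{w+2}}\le|V|\le(k+1)2^{2^{w+2}}$.
Thus $gy=\mu2^E$ for integers with $|\mu|<2^{2p+1}$ and $|E|\le\Lambda$.
It follows that $V-gy$ has the form~\eqref{eq:V}, and step~3 finds its sign by
Lemma~\ref{lem:approx}.

The number rounded in step~4 is therefore either $z$ or a point in the same open
interval between consecutive elements of $\mathcal G$.
The set $\mathcal G$ contains all nonzero finite elements of $\F$, all midpoints
between consecutive finite values, and the thresholds for overflow and underflow.
The rounded value and the flags are thus constant on each such interval.
\end{proof}

\subsection{Working modulo a prime}

Let $P$ be drawn uniformly from the primes in $[2^L,2^{L+1}]$.

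\begin{lemma}\label{lem:prime}
For every constant $c_0$ there is $L=O(\ell)$ with the following property.
For any fixed sum~\eqref{eq:V} and any fixed $\theta$ in the initial interval of
Algorithm~\ref{alg:approx}, the residue of $H(\theta)$ gives a wrong test or a wrong
value with probability at most $2^{-c_0\ell}$.
\end{lemma}

\begin{proof}
Take $2^L>2K$.
A small head then equals its residue.
A head that is not small is misjudged only if $P$ divides one of the $2K+1$ nonzero
integers $H(\theta)-v$ with $|v|\le K$.
Each of these has $O(\Lambda)$ bits, and hence $O(\Lambda)$ prime factors.
There are $\Omega(2^L/L)$ candidates for $P$, so the probability of error is
$O(K\Lambda L2^{-L})$.
The claim follows because $K\Lambda=2^{O(\ell)}$.
\end{proof}

Such a prime can be found in time $\Os(1)$, except with probability $2^{-c_0\ell}$,
by testing random integers for primality.

One prime suffices for a whole computation, even if later operands depend on earlier
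results.
To see this, consider the \emph{ideal run}, in which all heads are evaluated exactly.
It is determined by the input, and it examines $O(S\ell)$ heads.
If each of those heads is handled correctly, then by induction the actual run
coincides with the ideal one.
We may therefore apply the union bound to the ideal run.
For a large enough $c_0$, the total probability of an error due to $P$ is at most
$\eta/2$.

\subsection{From comparisons to congruences}\label{sec:hash}

We now consider entry $(i,j)$ of a product $AB$ with inner dimension $k$.
Since $P$ is odd, every finite $x\in\F$ has a residue
$\bar x=m(x)2^{e(x)}\bmod P$, which can be computed in time $\Os(1)$.
The terms $c$ and $-gy$ are treated directly, and so is the factor $2^{-\theta}$.
Let $W=w+2$ and introduce the shifted exponents
\[
  x_{il}=e(a_{il})+2^{w+1},\qquad y_{lj}=e(b_{lj})+2^{w+1},
\]
which lie in $[1,2^W)$.
To obtain a head modulo $P$, it remains to evaluate
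\begin{equation}\label{eq:threshold}
  \sum_{l=1}^k \bar a_{il}\,\bar b_{lj}\,[x_{il}+y_{lj}\ge\tau]\pmod P,
  \qquad \tau=\max\{\theta+2^W,\,1\}.
\end{equation}

The first step replaces the comparison by equalities.
Write $x^{(h)}=\lfloor x/2^h\rfloor$, let $\beta_h(x)=x^{(h-1)}-2x^{(h)}$ be the bit
dropped at level $h$, and set $\tau_h=\lceil\tau/2^h\rceil$.

\begin{lemma}\label{lem:bits}
For integers $0\le x,y<2^W$ and $\tau\ge1$,
\[
  [x+y\ge\tau]=\sum_{h=1}^{W}\bigl[x^{(h)}+y^{(h)}=\tau_h-1\bigr]\,
  \bigl[\beta_h(x)+\beta_h(y)\ge\tau_{h-1}-2\tau_h+2\bigr].
\]
\end{lemma}

\begin{proof}
Let $s_h=x^{(h)}+y^{(h)}$, and let $\mathcal E_h$ be the statement $s_h\ge\tau_h$.
We have
\[
  s_{h-1}=2s_h+\beta_h(x)+\beta_h(y),\qquad
  \tau_{h-1}\in\{2\tau_h-1,\,2\tau_h\},
\]
so $\mathcal E_h$ implies $\mathcal E_{h-1}$.
Moreover, $\mathcal E_W$ is false because $s_W=0$.
Hence $\mathcal E_0$ holds if and only if there is an $h$, necessarily unique, for
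which $\mathcal E_{h-1}$ holds and $\mathcal E_h$ does not.

If $s_h\le\tau_h-2$, then $s_{h-1}\le2\tau_h-2<\tau_{h-1}$.
Such an $h$ must therefore have $s_h=\tau_h-1$.
Given this equality, $\mathcal E_{h-1}$ is equivalent to the stated condition on the
two bits.
\end{proof}

We divide the inner indices into blocks of $d$ consecutive values, where $d\le S$ is
chosen later.
By Lemma~\ref{lem:bits}, the contribution of a block $I$ to~\eqref{eq:threshold} is
a sum of at most $3W$ \emph{equality sums}
\begin{equation}\label{eq:equality}
  \sum_{l\in I}a'_{il}\,b'_{lj}\,\bigl[x_{il}^{(h)}+y_{lj}^{(h)}=t\bigr],\qquad
  a'_{il}=\bar a_{il}\,[\beta_h(x_{il})=\xi],\quad
  b'_{lj}=\bar b_{lj}\,[\beta_h(y_{lj})=\zeta].
\end{equation}
The \emph{type} $(h,\xi,\zeta)$ takes only $4W$ values, and only the target
$t=\tau_h-1$ depends on $\theta$ once the type is fixed.
The sum is zero unless $0\le t<2^W$, so we assume that $t$ is in this range.

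The second step replaces the equality in~\eqref{eq:equality} by a congruence modulo
a prime $q$ drawn uniformly from the first $4dW$ primes.
We call the result a \emph{congruence sum}.
For an absolute constant $c_1\ge1$, all these primes satisfy
\begin{equation}\label{eq:qmax}
  q\le c_1d\ell^2 .
\end{equation}
The congruence sum can differ from the equality sum only if $q$ divides a nonzero
number $x_{il}^{(h)}+y_{lj}^{(h)}-t$ with $l\in I$.
There are at most $d$ such numbers, each with at most $W$ prime factors, so this
event has probability at most $1/4$.
It does not depend on $P$.

We draw $\rho$ primes $q$ independently, once and for all, and take the majority
value of the $\rho$ congruence sums.
By Hoeffding's inequality, this fails to give the equality sum with probability at
most $e^{-\rho/8}$.
The ideal run involves $O(S^2\ell^2)$ equality sums.
For a suitable $\rho=O(\ell)$, all of them are therefore correct except with
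probability $\eta/2$.

Together with Lemmas~\ref{lem:approx}--\ref{lem:prime}, this bounds the total
probability of error by $\eta$.
It remains to compute congruence sums quickly.

\subsection{Computation of entries on demand}

Suppose that $A$ has $N$ rows and $B$ has $N$ columns, and that the inner dimension
is initially zero.
An \emph{update} appends a column to $A$ and a row to $B$.
A \emph{query} $(i,j,c,y)$ asks for~\eqref{eq:fused}, where $a$ is the current $i$th
row of $A$ and $b$ is the current $j$th column of $B$.

\begin{theorem}\label{thm:online}
Let $\delta=0.0035$.
There is a randomized algorithm that processes $k$ updates in total time
$\Os(kN^{2-\delta})$ and answers each query in time $\Os(kN^{-\delta}+N^{1/36})$.
The data may be any elements of $\F$, and updates and queries may be interleaved and
may depend on earlier answers.
All answers are correct with probability at least $1-\eta$.
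\end{theorem}

\begin{proof}
Let $D=\lfloor N^{1/18}\rfloor$ and $d=\lfloor(D/(c_1\ell^2))^{1/2}\rfloor$.
If $d=0$, then $N=\ell^{O(1)}$, and evaluating each head term by term meets the
bounds.
Otherwise $d=\Omega(D^{1/2}/\ell)$, and $dq\le D$ by~\eqref{eq:qmax}.

Suppose that an update completes a block $I$.
For each type, each of the $\rho$ primes $q$, and each residue $r$ modulo $q$, we
form two matrices whose inner index is a pair $(l,s)$ with $l\in I$ and $0\le s<q$:
\[
  X_{i,(l,s)}=a'_{il}\,\bigl[x^{(h)}_{il}\equiv s\bigr],\qquad
  Y^{(r)}_{(l,s),j}=b'_{lj}\,\bigl[s+y^{(h)}_{lj}\equiv r\bigr].
\]
Here the congruences are modulo $q$.
Then $(XY^{(r)})_{ij}$ is the congruence sum for entry $(i,j)$ and any target
$t\equiv r$.
We pad the inner dimension to $D$ with zeros.
The entries are integers in $[0,P)$, so we cut each matrix into $O(\ell)$ one-bit
slices and apply the preprocessing of Theorem~\ref{thm:avw} to every pair of slices.

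There are $\Os(d)$ such pairs per block, by~\eqref{eq:qmax}.
Each takes time $\Os(ND)$ to form and $O(N^2/D^{0.063})$ to preprocess.
As there are at most $k/d$ complete blocks and $0.063/18=\delta$, the updates take
time
\[
  \Os\bigl(kN^2D^{-0.063}\bigr)=\Os\bigl(kN^{2-\delta}\bigr).
\]

A query runs Algorithm~\ref{alg:round}, which examines $O(\ell)$ heads.
Each head needs $\Os(1)$ entries of the preprocessed products for each complete
block.
The fewer than $d$ terms in the incomplete block are treated directly.
The time per query is thus
\[
  \Os\Bigl(\frac kd\,D^{0.437}+d\Bigr)
  =\Os\bigl(kD^{-0.063}+D^{1/2}\bigr)
  =\Os\bigl(kN^{-\delta}+N^{1/36}\bigr).
\]

For special values, we keep a count of the infinities and NaNs in each row and
column.
The contributions of a block to $J$ and $\Sigma$ in~\eqref{eq:special} are entries of
three products with inner dimension $d\le D$, to which we again apply
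Theorem~\ref{thm:avw}.
This stays within the same bounds.
Correctness follows from Proposition~\ref{prop:special}, Lemma~\ref{lem:round}, and
section~\ref{sec:hash}.
\end{proof}

\subsection{Computation of all entries}

Theorem~\ref{thm:online} already gives the correctly rounded product in time
$\Os(n^{3-\delta})$.
We can do better by running the $n^2$ bisections side by side.

\begin{theorem}\label{thm:product}
For any $A,B,C\in\F^{n\times n}$, the correctly rounded matrix $C+AB$ can be computed
with probability at least $1-\eta$ in time $\Os(n^{3-1/31+o(1)})$, which is
$\Os(n^{2.968})$.
\end{theorem}

\begin{proof}
Let $d=\lfloor n^{1/31}/(2c_1\ell^2)\rfloor$.
If $d=0$, then $n=\ell^{O(1)}$ and we evaluate the heads term by term.
Otherwise let $N=\lceil n/d\rceil$ and, for the purpose of computing heads, pad $A$
and $B$ with zeros to order $dN$.
By~\eqref{eq:qmax}, we have $2qd\le 2c_1\ell^2d^2\le N^{1/15}$.

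We run Algorithm~\ref{alg:round} for all entries in $O(\ell)$ rounds, in each of
which every entry asks for at most one head.
Fix a round, a type, and one of the primes $q$, and let $r_{ij}$ be the residue
modulo $q$ of the target for entry $(i,j)$.

We may assume that $P>2q$, by increasing $L$.
A polynomial of degree at most $2q-2$ over $\Z/P\Z$ is then determined by its values
at $1,\dots,2q-1$.
Hence the sum of its coefficients with index congruent to $r$ modulo $q$ is a fixed
linear combination of these values, with weights $\lambda_{rs}$ that can be computed
in time $\Os(q^3)$.
For a monomial of degree $x+y$, this says that
\[
  [x+y\equiv r \ (\mathrm{mod}\ q)]
  =\sum_{s=1}^{2q-1}\lambda_{rs}\,s^x s^y \quad\text{in }\Z/P\Z,
  \qquad 0\le x,y<q.
\]
Let $l=l(g,v)$ be the $v$th index of block $g$, and define, modulo $P$,
\[
  X_{ij(v,s)}=\lambda_{r_{ij}s},\qquad
  Y_{ig(v,s)}=a'_{il}\,s^{\,x^{(h)}_{il}\bmod q},\qquad
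  Z_{jg(v,s)}=b'_{lj}\,s^{\,y^{(h)}_{lj}\bmod q}.
\]
The congruence sum for entry $(i,j)$ and block $g$ is then
$\sum_{v,s}X_{ij(v,s)}Y_{ig(v,s)}Z_{jg(v,s)}$.

There are $N$ blocks and fewer than $N^{1/15}$ pairs $(v,s)$.
We split the ranges of $i$ and $j$ into $d$ groups of size $N$ and cut the entries
into one-bit slices.
All congruence sums are then obtained from $\Os(d^2)$ applications of
Theorem~\ref{thm:bg}, in time
\[
  \Os\bigl(d^2N^{3+o(1)}\bigr)=\Os\bigl(n^{3-1/31+o(1)}\bigr).
\]
This also covers forming the arrays, taking majorities, and summing over the blocks.
The number of rounds, types, and primes is $\Os(1)$, and the three products
in~\eqref{eq:special} take time $\Os(n^{\omega+o(1)})$.
\end{proof}

\subsection{One well scaled factor}\label{sec:onesided}

Abdelfattah et al.~\cite{adfmt25} observe that a well scaled factor needs fewer
slices than a badly scaled one.
In our setting, one well scaled factor is enough to dispense with
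Theorems~\ref{thm:avw} and~\ref{thm:bg}, whatever the scaling of the other.
Let $\kappa\ge1$ bound the ratio between the magnitudes of any two nonzero finite
entries in the same row of $A$.

\begin{theorem}\label{thm:onesided}
Let $A,B,C\in\F^{n\times n}$, let $1\le f\le n^{1/2}$ be an integer, and let $\Os$
also hide powers of $\log(2\kappa)$.
The correctly rounded matrix $C+AB$ can be computed with probability at least
$1-\eta$ from $\Os(f)$ products of $n\times n$ matrices with entries in $\{-1,0,1\}$
and $\Os(n^3/f)$ other operations.
In particular, it can be computed in time $\Os(n^{(3+\omega)/2+o(1)})$.
\end{theorem}

\begin{proof}
Row $i$ of $A$ is $2^{e_i}$ times a vector of integers of magnitude less than
$\kappa2^p$, for some $e_i$ with $|e_i|\le2^{w+2}$.
We use this representation in~\eqref{eq:V}, so that $E_l=e_i+e(b_{lj})$.
Lemmas~\ref{lem:approx}--\ref{lem:prime} remain valid if we multiply $M$ by
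$2^{\lceil\log_2\kappa\rceil}$ and add $\lceil\log_2\kappa\rceil$ to $\ell$.

Order the entries of each column of $B$ by decreasing exponent.
The products that contribute to a head then form a prefix in this order, and the
prefix can be found by binary search.
For $s=1,\dots,f$, let $B_s$ retain the first $s\lceil n/f\rceil$ entries of each
column, in their original positions, and have zeros elsewhere.
We compute $AB_s$ modulo $P$ from one-bit slices of the residues.

Modulo $P$, the sum over any prefix is now given by at most one entry of these
products and at most $\lceil n/f\rceil$ further terms.
Each head therefore costs $\Os(n/f)$.
Forming and combining the slices takes $\Os(fn^2)$ operations, and $fn^2\le n^3/f$.
The last claim follows by taking $f=\lfloor n^{(3-\omega)/2}\rfloor$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

The exponent in Theorem~\ref{thm:product} cannot be reduced below that of the
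min-plus product, by the classical encoding of Yuval~\cite{yuva76}.
Given nonnegative integers $x_{il}$ and $y_{lj}$ of size $n^{O(1)}$, let
$t=\lceil\log_2n\rceil+2$, $a_{il}=2^{-tx_{il}}$, and $b_{lj}=2^{-ty_{lj}}$.
In a suitable format with $w=O(\log n)$, the rounded entry $\fl((AB)_{ij})$ lies in
$[2^{-tz},2^{-tz+t-2}]$, where $z=\min_l(x_{il}+y_{lj})$.
These intervals are disjoint, so the rounded entry determines $z$.

For a fixed format and $n\to\infty$, the second bound in~\eqref{eq:old} is better
than ours, and it is deterministic.
Our results concern the dependence on the exponent range.
They show that the exponential dependence on $w$ can be removed without returning to
cubic time.

\section{Solving $Ax=b$ with correctly rounded inner products}\label{sec:lu}

We now consider Gaussian elimination with partial pivoting in its compact form, in
which each entry of $L$ and $U$ comes from one operation~\eqref{eq:fused}.
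Rows keep their original indices until the end.

\begin{algorithm}[LU factorization]\label{alg:lu}
Let $R=\{1,\dots,n\}$, and let $L$ and $U$ be zero.
For $t=1,\dots,n$, do the following.
\begin{enumerate}
\item For $i\in R$, compute $s_i=\fl\bigl(a_{it}-\sum_{l<t}L_{il}U_{lt}\bigr)$.
\item Let $\pi_t\in R$ maximize $|s_i|$, with a fixed rule for ties and NaNs.
Remove $\pi_t$ from $R$, and set $U_{tt}=s_{\pi_t}$ and $L_{\pi_tt}=1$.
Stop if $U_{tt}=0$.
\item For $i\in R$, compute
$L_{it}=\fl\bigl((a_{it}-\sum_{l<t}L_{il}U_{lt})/U_{tt}\bigr)$.
\item For $j>t$, compute
$U_{tj}=\fl\bigl(a_{\pi_tj}-\sum_{l<t}L_{\pi_tl}U_{lj}\bigr)$.
\end{enumerate}
Finally, let $\varPi$ be the permutation matrix that puts rows in the order
$\pi_1,\dots,\pi_n$, and replace $L$ by $\varPi L$.
\end{algorithm}

To solve $Ax=b$, we then compute
\begin{equation}\label{eq:subst}
  \wh y_i=\fl\Bigl((\varPi b)_i-\sum_{l<i}L_{il}\wh y_l\Bigr),\qquad
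  \wh x_i=\fl\Bigl(\bigl(\wh y_i-\sum_{l>i}U_{il}\wh x_l\bigr)/U_{ii}\Bigr).
\end{equation}

A block LU factorization that calls a correctly rounded matrix product does not
reproduce Algorithm~\ref{alg:lu}.
It rounds the Schur complement after each block, and a later block can cancel all the
bits that were kept.
Which bits of an earlier product matter is known only when the entry is finished, and
this is why we need entries on demand.

\begin{theorem}\label{thm:lu}
For any $A\in\F^{n\times n}$ and $b\in\F^n$, the output of Algorithm~\ref{alg:lu} can
be computed with probability at least $1-\eta$ in time $\Os(n^{2.9965})$.
If no pivot is zero, the vector $\wh x$ in~\eqref{eq:subst} is obtained within the
same bounds.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:online} with $N=k=n$.
At the end of step $t$, we append column $t$ of $-L$ and row $t$ of $U$.
Every number computed in the next step is then the answer to one query.
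There are $n$ updates and $O(n^2)$ queries, so the total time is
\[
  \Os\bigl(n^{3-\delta}+n^2(n^{1-\delta}+n^{1/36})\bigr)=\Os(n^{2.9965}).
\]
For the $2n$ inner products in~\eqref{eq:subst} we evaluate the heads term by term,
in total time $\Os(n^2)$.
\end{proof}

The limit in section~\ref{sec:discussion} applies here too.
If $X$ and $Y$ are finite and the entries of $X$ have magnitude less than~$1$, then
Algorithm~\ref{alg:lu} applied to
\[
  \begin{bmatrix}I&0&Y\\-X&I&0\\0&0&I\end{bmatrix}
\]
makes no interchanges and, barring overflow, returns $\fl(XY)$ as the $(2,3)$ block
of $U$.

The accuracy of the computed solution follows from the classical argument for
accumulated inner products~\cite[Chap.~4]{wilk65}.
We include it to show what Theorem~\ref{thm:lu} delivers.

\begin{proposition}\label{prop:backward}
Suppose that $A$ and $b$ are finite, that $\fl$ rounds to nearest with ties to even,
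that no pivot is zero, and that no rounding overflows or underflows.
Then $|L_{ij}|\le1$ and $(\varPi A+F)\wh x=\varPi b$, where
\begin{equation}\label{eq:backward}
  |F_{ij}|\le(3u+u^2)\,|L_{im}|\,|U_{mj}|,\qquad m=\min(i,j).
\end{equation}
\end{proposition}

\begin{proof}
Every rounding satisfies $|z-\fl(z)|\le u|\fl(z)|$.
The exact quotient in step~3 of Algorithm~\ref{alg:lu} therefore has magnitude at
most $1+u$, and it rounds to a number of magnitude at most~$1$.

Each entry of $L$ and $U$ incurs a single rounding, so
$|LU-\varPi A|_{ij}\le u|L_{im}||U_{mj}|$.
In the same way, \eqref{eq:subst} gives $(L+\varDelta_1)\wh y=\varPi b$ and
$(U+\varDelta_2)\wh x=\wh y$, where $\varDelta_1$ and $\varDelta_2$ are diagonal,
$|\varDelta_1|_{ii}\le u$, and $|\varDelta_2|_{ii}\le u|U_{ii}|$.
We can thus take
\[
  F=(LU-\varPi A)+\varDelta_1U+L\varDelta_2+\varDelta_1\varDelta_2 .
\]
The $(i,j)$ entry of each of the first three terms is at most $u|L_{im}||U_{mj}|$ in
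magnitude, and that of the last is at most $u^2|L_{im}||U_{mj}|$.
\end{proof}

The standard bound for floating-point elimination is $3nu\,|L||U|$, to first
order~\cite[Thm.~9.4]{high02}.
The bound~\eqref{eq:backward} has no factor $n$ and keeps only one term of each entry
of $|L||U|$, whatever the scaling of $A$.
For $b\neq0$, it also bounds the HPL measure used in~\cite{adfmt25}:
\[
  \frac{\|A\wh x-b\|_\infty}
       {2u\,(\|A\|_\infty\|\wh x\|_\infty+\|b\|_\infty)\,n}
  \le\frac{3+u}{2}\cdot\frac{\max_{i,j}|U_{ij}|}{\|A\|_\infty}.
\]
Under the hypotheses of Proposition~\ref{prop:backward}, the HPL threshold of 16 is
therefore met whenever $\max_{i,j}|U_{ij}|\le9\|A\|_\infty$.

\section{Conclusion}

Bad scaling, cancellation, and special values do not force cubic cost on matrix
multiplication or on Gaussian elimination with partial pivoting, even when every
inner product is correctly rounded.
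Each rounded result is determined by a few heads modulo a random prime, and the work
of computing these can be shared across the matrix.

The results have three limitations.
First, the algorithms can err, with arbitrarily small probability, and we do not know
a deterministic subcubic method to certify that the leading terms of every inner
product cancel.
Second, they return correctly rounded values, which in general differ from those of a
loop that rounds after every addition.
Third, the general algorithms are impractical: the constants are very large, and the
method of Theorem~\ref{thm:lu} may use memory comparable to its running time.
Proposition~\ref{prop:special} and Theorem~\ref{thm:onesided} use only ordinary
integer matrix products, and they are the parts most likely to be useful on existing
hardware.

\end{document}
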